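# ALMOST SURE ESTIMATION OF THE CRITICAL SCALE OF A NOISY SIGNAL: OPTIMAL CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The critical scale $q_n$ is the scale at which the wavelet coefficients above a point, observed at resolution $2^{-n}$ in Gaussian white noise, fall to the noise level. Suppose that these coefficients are bounded by a multiple of their limiting power law. Suppose also that their mean square exceeds $B$ times the noise variance on every window of at least $\theta_n$ scales ending at $q_n$. Under such assumptions, Echelard and Lévy-Véhel stated almost sure error bounds with a logarithmic term on each side. We construct an estimator whose overshoot is bounded and whose undershoot is at most $\max(\theta_n,a\ln n)$ for every $a>2/(B-\ln(1+B))$. When the noise is independent across resolutions, or the same at all of them, no estimator improves this constant, even by sharing the error between the two sides. If $\theta_n$ is bounded, so is the error, and a variant of the estimator achieves this at all such points simultaneously. For independent noises we also find the exact cost of excluding overshoot at all points at once.

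## 1. INTRODUCTION AND MOTIVATIONS

Wavelet thresholding erases the fine structure of an irregular signal. To preserve it, Echelard and Lévy-Véhel [5] proposed to extrapolate the small coefficients from the large ones. Their scheme needs, at each point, the scale at which noise takes over. The main result of [5], Theorem 4.1, concerns the estimation of this scale.

Let $x_i$ be the coefficients above a point, and let $y_1,\dots,y_n$ be their noisy versions, with noise level $\sigma_n$ of order $2^{-n/2}$. If $x_i$ decays like $2^{-\beta i}$, the critical scale is $q_n\approx n/(2\beta)$. We write $\log$ for the logarithm in base 2. The estimator of [5] is a minimizer $p^*$ of

$$\mathscr L_n(p)=(n-p+1)^{-2}\sum_{i=p}^n y_i^2,\qquad 1\le p\le n-b\log n,$$

where $b>1$. The assumptions are $|x_i|\le2^{-\beta i+o(1)}$ and, for a certain constant $B>1$,

$$\sum_{i=q_n-L}^{q_n-1}x_i^2>BL\sigma_n^2\tag{1}$$

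for all $L\ge\theta_n$. The stated conclusion is that, almost surely, for every $a>1$ and all large $n$,

$$q_n-\max(\theta_n,a\log n)\le p^*\le q_n+a\log n.\tag{2}$$

When $\theta_n\le b\log n$, this yields an estimate of $\beta$ with error $O(\log n/n)$.

Two examples indicate what can be improved. If $x_i=2^{-\beta i}$, then $q_n$ can be extrapolated from coefficients far above the noise, and no logarithm is needed. Suppose instead that the coefficients follow a steeper power law down to the noise level, and then have mean square $B\sigma_n^2$ for $L$ further scales. The only evidence about $q_n$ is now a faint plateau, which can be detected only if $L$ is large enough. The relevant constants are

$$K(B)=\frac{B-\ln(1+B)}2,\qquad a_*(B)=\frac1{K(B)}.$$

Assuming only $|x_i|=O(2^{-\beta i})$, and allowing any $B>0$, we prove the following.

- An estimator that uses none of $\beta,B,\theta_n,\sigma_n$ satisfies, almost surely, $q_n-\max(\theta_n,a\ln n)\le\hat q_n\le q_n+O(1)$ for every $a>a_*(B)$ (Theorem 3.1).
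- If $\theta_n$ is bounded, then $\beta$ is estimated with error $O(1/n)$. This can be achieved at all such points outside a single null event (Theorem 3.2 and Corollary 3.3).
- If the noises at different resolutions are independent, or identical, then $a_*(B)$ is optimal among all estimators (Theorem 4.1).
- If overshoot must be excluded at all points simultaneously, the term $a_*(B)\ln n$ becomes $\min(1,a_*(B)\ln2)\,q_n$. This is optimal for independent noises (Theorems 3.2 and 4.2).

The constant in (2) needs a correction. For independent or identical noises, and already for $x_i=2^{-\beta i}$, the overshoot of $p^*$ exceeds $4.5\log n$ infinitely often (Proposition 5.1).

The closest other results come from the theory of adaptive confidence sets, where smoothness is estimated under self-similarity conditions [11, 7, 3]. A localized version of these conditions is studied in [10]. In particular, Bull [3, Lemma C.2] estimates the global exponent of a self-similar function within $O(1/n)$, in our notation, with probability tending to one. Our first step is an extrapolation of the same kind. Those works do not treat condition (1), under which the decisive coefficients may lie at the noise level.

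We use several other known ideas. A logarithm divided by a Kullback–Leibler number is familiar from the Erdős–Rényi law [6] and from Lorden's bound on detection delays [9]. Our tests are calibrated across window lengths in the spirit of [4]. The lower bounds use a diagonal construction, like the impossibility result in [3]. The second one also uses a path hidden in a tree, as in [1], and a moment estimate of the kind used for cascades [8].

Section 2 sets up the model. Section 3 defines and analyses the estimators, and Section 4 proves the lower bounds. Section 5 returns to $p^*$.

## 2. WAVELET COEFFICIENTS AND THE CRITICAL SCALE

We identify a signal with its orthonormal wavelet coefficients $d_{j,k}$, $j\ge1$, $0\le k<2^j$. We always assume the wavelet form of minimal global Hölder regularity:

$$|d_{j,k}|\le C_02^{-j(1/2+\varepsilon_0)}\quad\text{for some }C_0,\varepsilon_0>0.$$

At resolution $n$ one observes

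$$y_{j,k}=d_{j,k}+\sigma_nz^{(n)}_{j,k},\qquad j\le n,\qquad\sigma_n=\sigma2^{-n/2}.$$

Here $\sigma>0$, and for each $n$ the $z^{(n)}_{j,k}$ are independent standard Gaussian variables. The noise is called *fresh* if the arrays $z^{(n)}$ are independent, and *frozen* if $z^{(n)}_{j,k}$ does not depend on $n$. Section 3 allows any dependence between resolutions.

For $t\in[0,1)$, let $x_i,y_i,z_i$ be the entries of index $(i,\lfloor2^it\rfloor)$, and put

$$\beta=\beta(t)=\liminf_{i\to\infty}\frac{-\log|x_i|}{i}>\frac12.$$

In [5], $\beta$ is used to recover the Hölder exponent at points where the local and pointwise exponents agree. Our statements concern $\beta$ itself and do not need this agreement.

We call $t$ *admissible* if $\beta<\infty$ and $\sup_i2^{\beta i}|x_i|<\infty$. The critical scale is then any sequence of integers

$$q_n=\frac n{2\beta}+O(1).$$

This covers every rounding of the quantity $n/(2(\beta-1/n))$ used in [5].

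Fix $B>0$. A pair $(n,L)$ with $1\le L<q_n$ is *loaded* if (1) holds. We define $\theta_n$ as the least integer $\theta\ge1$ such that $(n,L)$ is loaded whenever $\theta\le L<q_n$. Thus $\theta_n\le q_n$ always exists.

**Example 2.1.** Let $t$ be admissible, and suppose that $|x_i|\ge c2^{-\beta i}$, with $c>0$, on an infinite set of indices with bounded gaps. For $L$ larger than a constant, the sum in (1) is at least $c'2^{2\beta L}\sigma_n^2$. Hence $\theta_n$ is bounded, for every $B$.

## 3. ESTIMATING THE CRITICAL SCALE WITH BOUNDED OVERSHOOT

### 3.1 The estimation scheme

Fix $\rho\in(0,1)$, and set $K(u)=0$ for $u<0$. The scheme has three steps.

- Estimate the noise level by $\hat\sigma_n^2=2^{-n}\sum_ky_{n,k}^2$.
- Call $i\le n$ *retained* if $|y_i|\ge n\hat\sigma_n$, and extrapolate:
$$e_n=\max_{i\text{ retained}}\frac{ni}{D_i},\qquad D_i=\max(-2\log|y_i|,\ \rho n).$$
If no index is retained, put $e_n=0$.
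- For $p,L\ge1$ with $p+L-1\le n$, compute
$$T(p,L)=L\,K\Big(\frac1{L\hat\sigma_n^2}\sum_{i=p}^{p+L-1}y_i^2-1\Big).$$
Call $p$ *active* if, for some such $L$,
$$\sqrt{T(p,L)}>\sqrt{\ln w}+(\ln n)^{1/4}.\tag{3}$$
Return the least integer $p>e_n$ that is not active.

The weight $w=nL^2$ defines the estimator $\hat q_n$. The weight $w=n^42^{p+L}$ defines the estimator $\check q_n$.

### 3.2 Main results

Put

$$\theta_n^\circ=\min\Big\{\frac nm\,\theta_m:\ \rho n\le m\le n-3\log n\Big\}.$$

In this section, $c$ denotes a deterministic constant that may depend on the signal, the point and the parameters, but not on $n$.

**Theorem 3.1.** *Let $t$ be admissible, $B>0$ and $a>a_*(B)$. Almost surely, for all large $n$,*

$$q_n-\max(\theta_n,a\ln n)\le\hat q_n\le q_n+c\qquad\text{and}\qquad\hat q_n\ge q_n-\theta_n^\circ-c.$$

**Theorem 3.2.** *Let $B>0$ and $a>a_*(B)$.*

1. *Almost surely, for every admissible $t$ and all $n$ large enough (depending on $t$),*
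$$q_n-\theta_n^\circ-c\le\check q_n\le q_n+c.$$
2. *For each admissible $t$, almost surely, $\check q_n\ge q_n-\max(\theta_n,\ a\,q_n\ln2)$ for all large $n$.*

The logarithm in Theorem 3.1 therefore matters only when (1) holds on shorter windows at resolution $n$ than at the earlier resolutions entering $\theta_n^\circ$.

**Corollary 3.3.** *Put $\hat\beta_n=n/(2\hat q_n)$ and $\check\beta_n=n/(2\check q_n)$. If $t$ is admissible, $\theta_n=o(n)$ and $a>a_*(B)$, then almost surely, for large $n$,*

$$-\frac cn\le\hat\beta_n-\beta\le(2\beta^2+o(1))\frac{\max(\theta_n,a\ln n)}n.$$

*If moreover $\theta_n\le\Theta_n$ for a nondecreasing sequence $\Theta_n=o(n)$, then*

$$-\frac cn\le\hat\beta_n-\beta\le\frac{(2\beta^2+o(1))\Theta_n+c}n.$$

*Almost surely, $\check\beta_n$ satisfies the last bounds at all such points simultaneously.*

*Proof.* We have $\hat\beta_n-\beta=\beta(n/(2\beta)-\hat q_n)/\hat q_n$, and likewise for $\check\beta_n$. The choice $m=\lfloor n-3\log n\rfloor$ gives $\theta_n^\circ\le(1+o(1))\Theta_n$. Apply the two theorems. ∎

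The main difficulty in Theorem 3.1 is that, for $a$ close to $a_*(B)$, our bound on the probability of missing a loaded window is not summable in $n$. We show that the test is needed only at very few resolutions, because extrapolation succeeds at the others.

### 3.3 The extrapolation step

Almost surely, for all large $n$,

$$|\hat\sigma_n/\sigma_n-1|\le n^{-2},\qquad\max_{j,k}|z^{(n)}_{j,k}|\le2\sqrt n.\tag{4}$$

Indeed, $\hat\sigma_n/\sigma_n$ differs from $(2^{-n}\sum_kz_{n,k}^2)^{1/2}$ by $O(2^{-\varepsilon_0n})$. By Chebyshev's inequality, $|2^{-n}\sum_kz_{n,k}^2-1|>2^{-n/4}$ has probability at most $2^{1-n/2}$. The second inequality in (4) fails with probability at most $2^{n+2}e^{-2n}$. The Borel–Cantelli lemma gives the claim.

Note that (4) does not involve $t$. Under (4), for large $n$, every index with $|x_i|\ge2n\sigma_n$ is retained, and every retained index satisfies $1/2\le|y_i/x_i|\le2$.

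Call $(n,L)$ *repeated* if $(m,L)$ is loaded for some $m$ with $3\log n\le n-m\le n/\ln n$.

**Lemma 3.4.** *Let $t$ be admissible and $0<a\le A$. For all large $n$, (4) implies:*

1. *$q_n-\theta_n^\circ-c\le e_n\le q_n+c$;*
2. *$e_n\ge q_n-L$ whenever $(n,L)$ is repeated and $a\ln n\le L\le A\ln n$.*

*Proof.* For a retained $i$, admissibility gives $D_i\ge2\beta i-c$. Hence

$$\frac{ni}{D_i}\le\frac n{2\beta}+\frac{cn}{2\beta D_i}\le\frac n{2\beta}+\frac c{2\beta\rho}.$$

Now let $\rho n\le m\le n-3\log n$. If $\theta_m<q_m$, some $i\in[q_m-\theta_m,q_m)$ satisfies $x_i^2>B\sigma_m^2\ge Bn^3\sigma_n^2$. This index is retained and $D_i\le m+c$. Therefore

$$e_n\ge\frac{n(q_m-\theta_m)}{m+c}\ge q_n-\frac nm\theta_m-O(1).$$

The same bound is trivial if $\theta_m=q_m$. This proves part 1.

For part 2, take $m$ as in the definition of a repeated pair. Put $p=q_m-L$ and $h=\lfloor\sqrt L\rfloor$. Since $L(n/m-1)=O(1)$, we have $np/m=q_n-L+O(1)$. At least half of the sum of the $x_i^2$ over $[p,q_m)$ comes from $[p,p+h)$ or from $[p+h,q_m)$.

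In the first case, some $i\in[p,q_m)$ has $x_i^2\ge B\sqrt L\,\sigma_m^2/2$. It is retained, and $D_i\le m-\frac12\log L+O(1)$. Thus

$$e_n\ge\frac{np}{m-\frac12\log L+O(1)}=q_n-L+\frac{1+o(1)}{4\beta}\log L.$$

In the second case, some $i\in[p+h,q_m)$ has $x_i^2\ge B\sigma_m^2/2$. It is retained, and

$$e_n\ge\frac{n(p+h)}{m+O(1)}\ge q_n-L+h-O(1).$$

Both bounds exceed $q_n-L$ for large $n$, uniformly in the stated range of $L$. ∎

Since $\hat q_n$ and $\check q_n$ exceed $e_n$, the bounds involving $\theta_n^\circ$ in both theorems are proved.

### 3.4 Control of the overshoot

Let $G(s)=LK(s^2/L-1)$ for $s\ge0$. This function vanishes on $[0,\sqrt L]$. Beyond that point, $G'=s-L/s\ge0$ and $G''\le2$. Thus $(G'^2)'\le4G'$, and integration gives $G'^2\le4G$. Consequently $\sqrt G$ is 1-Lipschitz.

Let $T^0(p,L)=G\big((\sum_{i=p}^{p+L-1}z_i^2)^{1/2}\big)$. Chernoff's bound $P(\chi_L^2\ge(1+u)L)\le e^{-LK(u)}$ gives

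$$P(T^0(p,L)\ge s)\le e^{-s},\qquad s>0.\tag{5}$$

By Lemma 3.4, there is a deterministic integer $c_1$ such that $p=q_n+c_1$ exceeds $e_n$ for large $n$ under (4). It suffices to show that this $p$ is eventually not active.

Admissibility gives $\sum_{i\ge p}x_i^2=O(\sigma_n^2)$. Under (4), the Euclidean norm of $(y_i/\hat\sigma_n)_{p\le i<p+L}$ therefore exceeds that of $(z_i)_{p\le i<p+L}$ by at most a constant. By the Lipschitz property, $\sqrt{T(p,L)}\le\sqrt{T^0(p,L)}+c$ for all $L$. If $p$ is active and $n$ is large, it follows that

$$\sqrt{T^0(p,L)}\ge\sqrt{\ln w}+1\quad\text{for some }L.\tag{6}$$

For $w=nL^2$, (5) bounds the probability of (6) by $\sum_LL^{-2}n^{-1}e^{-2\sqrt{\ln n}}$. This is summable in $n$, which proves the upper bound in Theorem 3.1.

For $w=n^42^{p+L}$, note that the window $[p,p+L)$ corresponds to $2^{p+L-1}$ distinct sets of coefficients as $t$ varies. By (5), the probability that (6) holds for some $t$ and some $p$ is at most $n^{-2}$. This completes part 1 of Theorem 3.2.

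### 3.5 Control of the undershoot

Choose $0<B_2<B_1<B$ with $aK(B_2)>1$. For a loaded pair, consider the event

$$E(n,L)=\Big\{\sum_{i=q_n-L}^{q_n-1}y_i^2\le(1+B_1)L\sigma_n^2\Big\}.$$

For a standard Gaussian vector $z$ in $\mathbb R^L$, a fixed vector $u$ and $s>0$,

$$\mathbb E\,e^{-s\|u+z\|^2}=(1+2s)^{-L/2}e^{-s\|u\|^2/(1+2s)}.$$

Markov's inequality and (1) give

$$P(E(n,L))\le\exp\Big(L\Big[s(1+B_1)-\tfrac12\ln(1+2s)-\frac{sB}{1+2s}\Big]\Big).$$

The bracket vanishes at $s=0$, with derivative $B_1-B<0$. Hence $P(E(n,L))\le e^{-\eta L}$ for some $\eta>0$.

Outside $E(n,L)$, and under (4), we have $T(q_n-L,L)\ge LK(B_2)$ for large $n$. Suppose that $L\ge a\ln n$ in the case of $\hat q_n$, or $L\ge aq_n\ln2$ in the case of $\check q_n$. The right side of (3) at $p=q_n-L$ is then at most $(1+o(1))\sqrt{L/a}$, uniformly in $L$. So $q_n-L$ is active.

**Claim.** Almost surely, for all large $n$ and every loaded $(n,L)$ with $L$ in the range just specified, either $q_n-L$ is active or $e_n\ge q_n-L$.

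For $\check q_n$, the bounds $e^{-\eta L}$ are summable over all the pairs concerned, and the claim follows.

For $\hat q_n$, put $A=\max(a,3/\eta)$. The pairs with $L>A\ln n$ contribute at most $\sum_nn^{-2}$ to the sum of the $P(E(n,L))$. The repeated pairs with $L\le A\ln n$ are covered by Lemma 3.4.

It remains to count the loaded pairs that are not repeated and satisfy $a\ln n\le L\le A\ln n$. Fix $N=2^j$ and $L$. If $(n,L)$ and $(n',L)$ are two such pairs with $N\le n<n'<2N$, then

$$n'-n<3(j+1)\qquad\text{or}\qquad n'-n>N/\ln N.$$

Each interval of length $N/\ln N$ thus contains $O(j)$ such values of $n$, and $[N,2N)$ contains $O(j^2)$. There are $O(j)$ possible values of $L$. The remaining pairs therefore contribute at most

$$\sum_jO(j^3)\,2^{-\eta aj}<\infty.$$

The Borel–Cantelli lemma proves the claim.

Finally, suppose that $L=q_n-\hat q_n\ge\max(\theta_n,a\ln n)$. Then $(n,L)$ is loaded. By the claim, $\hat q_n$ is active or $\hat q_n\le e_n$, and both contradict its definition. The same argument applies to $\check q_n$. Theorems 3.1 and 3.2 are proved. ∎

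## 4. OPTIMALITY OF THE CONSTANTS

### 4.1 Two lower bounds

In this section an estimator $\tilde q_n$ is any measurable function of all the observations at resolution $n$. It may depend on $\sigma$ and $B$.

Fix $t$, $B>0$ and a nonempty open interval $I\subset(1/2,\infty)$. Let $\mathcal F$ be the class of signals whose only nonzero coefficients lie above $t$ and which satisfy

$$\beta\in I,\qquad|x_i|\le2^{-\beta i}\ \text{ for all }i,\qquad\theta_n=O(\ln n).$$

**Theorem 4.1.** *Let the noise be fresh or frozen, and let $a_+,a_-\ge0$ satisfy $a_++a_-<a_*(B)$. Suppose that, for every signal in $\mathcal F$,*

$$\limsup_n\frac{\tilde q_n-q_n}{\ln n}\le a_+\quad\text{almost surely}.$$

*Then there are a signal in $\mathcal F$ and integers $n_\nu\to\infty$ such that $\theta_{n_\nu}=o(\ln n_\nu)$ and, almost surely, $\tilde q_{n_\nu}<q_{n_\nu}-a_-\ln n_\nu$ for all large $\nu$.*

Consider, for $a_\pm>0$, an almost sure guarantee of the form

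$$q_n-\max(\theta_n,a_-\ln n)\le\tilde q_n\le q_n+a_+\ln n\qquad\text{for large }n.\tag{7}$$

By Theorem 4.1, it cannot hold on $\mathcal F$ if $a_++a_-<a_*(B)$. By Theorem 3.1, it is achieved if $a_++a_->a_*(B)$: add a suitable multiple of $\ln n$ to $\hat q_n$.

**Theorem 4.2.** *Let the noise be fresh, and let $\tilde q_n(t)$ be constant on each dyadic interval $[k2^{-n},(k+1)2^{-n})$. Suppose that for every signal, almost surely, $\limsup_n\tilde q_n(t)/q_n(t)\le1$ at all admissible $t$. Let $\beta>1/2$ and $0<\kappa<\min(1,a_*(B)\ln2)$.*

*Then there are a signal with $|d_{j,k}|\le2^{-\beta j}$, a point $t$ with $\beta(t)=\beta$, and integers $n_\nu\to\infty$ such that $\theta_{n_\nu}=o(n_\nu)$ and*

$$\limsup_\nu\tilde q_{n_\nu}(t)/q_{n_\nu}\le1-\kappa\quad\text{almost surely}.$$

Since $\check q_n\ge1$, this matches part 2 of Theorem 3.2.

### 4.2 Hiding a plateau in the noise

For $v>0$, let

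$$\lambda(z)=(1+v)^{-1/2}\exp\Big(\frac{vz^2}{2(1+v)}\Big)$$

be the density of $N(0,1+v)$ with respect to $N(0,1)$. For $z$ standard Gaussian and $1<r<1+1/v$,

$$\mathbb E\lambda(z)^r=e^{(r-1)K_r},\qquad K_r=-\frac{\ln(1+v)}2-\frac{\ln(1-(r-1)v)}{2(r-1)}.$$

Thus $K_r\to K(v)$ as $r\downarrow1$.

We use the inequality of von Bahr and Esseen [2]: for independent centred variables $X_j$ and $1\le r\le2$,

$$\mathbb E\Big|\sum X_j\Big|^r\le2\sum\mathbb E|X_j|^r.\tag{8}$$

In the same range of $r$, a nonnegative variable $X$ of mean one satisfies $\mathbb E|X-1|^r\le4\,\mathbb EX^r$.

Call $\xi\in\mathbb R^L$ *$v$-typical* if $|\sum_{i>L-l}\xi_i^2-vl|\le L^{2/3}$ for $1\le l\le L$. By Kolmogorov's inequality, a vector of independent $N(0,v)$ variables is $v$-typical with probability tending to one as $L\to\infty$. To *plant* $\xi$ at scale $p$ means to add $\sigma_n\xi_1,\dots,\sigma_n\xi_L$ to $x_p,\dots,x_{p+L-1}$.

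**Lemma 4.3.** *Let $v>B$. Let $n,L\to\infty$, with $\gamma$ in a compact subset of $(1/2,\infty)$, $p=\lceil n/(2\gamma)\rceil$ and $p+L\le n$. Start from a sequence equal to $2^{-\gamma i}$ for $p/2\le i<p+L$, and plant a $v$-typical vector at scale $p$. For large $n$ and $L$:*

1. *if $\beta>1/2$ and $n/(2\beta)\ge p+L+L^{2/3}$, then $|x_i|\le2^{-\beta i}$ on $[p,p+L)$;*
2. *if $q_n=p+L+O(L^{2/3})$, then $\theta_n=O(L^{2/3})$.*

*Proof.* Typicality gives $\xi_i^2\le v+2L^{2/3}\le L$. On the planted window we thus have $|x_i|\le2^{-n/2}(1+\sigma\sqrt L)$, whereas $2^{-\beta i}\ge2^{-n/2}2^{L^{2/3}/2}$. This proves part 1.

Put $u_i=x_i/\sigma_n$. On the window, $u$ differs from $\xi$ by a vector of bounded norm. Every subinterval $U$ of the window therefore satisfies $\sum_Uu_i^2\ge v|U|-O(L^{2/3})$.

For $p/2\le i<p$, we have $u_i^2\ge\sigma^{-2}2^{p-1-i}$. Hence $\sum_{s\le i<p}u_i^2\ge v(p-s)-O(1)$ for all $1\le s<p$. When $s<p/2$, the single term $i=\lceil p/2\rceil$ suffices for this.

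Adding these estimates gives $\sum_{q_n-l\le i<q_n}u_i^2\ge vl-O(L^{2/3})$, uniformly in $l<q_n$. Since $v>B$, part 2 follows. ∎

### 4.3 Proof of Theorem 4.1

We may shrink $I$ so that its closure is compact in $(1/2,\infty)$. Choose $\epsilon>0$, $v>B$ and $r\in(1,2]$ close to 1 such that $a=a_++a_-+2\epsilon$ satisfies $aK_r<1$.

*Step 1: one plateau.* Take a signal in $\mathcal F$ with $x_i=2^{-\gamma i}$ for all large $i$. Put

$$p_n=\lceil n/(2\gamma)\rceil,\qquad L_n=\lfloor a\ln n\rfloor,\qquad A_n=\{\tilde q_n>p_n+(a_++\epsilon)\ln n\}.$$

By hypothesis, $P(\bigcup_{n\ge N}A_n)\to0$.

Let $Q_n$ be the law of the data at resolution $n$ after planting $L_n$ independent $N(0,v)$ variables at scale $p_n$. Its likelihood ratio is

$$\Lambda_n=\prod_{p_n\le i<p_n+L_n}\lambda(z_i^{(n)}).$$

For large $N$, choose a set $S\subset[N,2N]$ of $M\ge N/\ln^2N$ integers whose windows $[p_n,p_n+L_n)$ are disjoint. For both kinds of noise, the $\Lambda_n$ with $n\in S$ are independent and have mean one. By (8), their average $\bar\Lambda$ satisfies

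$$\mathbb E|\bar\Lambda-1|^r\le8\big((2N)^{aK_r}/M\big)^{r-1}\to0.$$

Therefore

$$\min_{n\in S}Q_n(A_n)\le\frac1M\sum_{n\in S}\mathbb E[\Lambda_n1_{A_n}]\le P\Big(\bigcup_{n\ge N}A_n\Big)+\mathbb E|\bar\Lambda-1|\to0.$$

The planted vector is typical with probability at least $1/2$. So there are arbitrarily large $n$, and deterministic typical vectors, whose planting makes the probability of $A_n$ as small as we wish.

*Step 2: iteration.* Choose $\beta_1\in I$ and $\delta>0$ with $\beta_1-\delta\in I$. Put $n_0=1$ and $x_i^{(1)}=2^{-\beta_1i}$.

Suppose that $|x_i^{(\nu)}|\le2^{-\beta_\nu i}$ for all $i$, and that $x_i^{(\nu)}=2^{-\beta_\nu i}$ for $i>n_{\nu-1}$. By Example 2.1, this signal belongs to $\mathcal F$. Use Step 1 to choose $n=n_\nu$ and a typical vector whose planting gives $P(A_n)\le2^{-\nu}$. Define $\beta_{\nu+1}$ by

$$\frac n{2\beta_{\nu+1}}=p_n+L_n+L_n^{2/3}.$$

Then $0<\beta_\nu-\beta_{\nu+1}\le c\ln n/n$, with $c$ independent of $\nu$. We take $n$ so large that Lemma 4.3 applies and

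$$p_n>2n_{\nu-1},\qquad p_n+L_n<n,\qquad\beta_\nu-\beta_{\nu+1}\le\delta2^{-\nu}/n_{\nu-1}.$$

Let $x^{(\nu+1)}$ be the planted sequence for $i\le n_\nu$, continued by $2^{-\beta_{\nu+1}i}$ for $i>n_\nu$. Part 1 of Lemma 4.3 preserves the induction hypothesis.

*Step 3: the limit signal.* Coordinates up to $n_\nu$ do not change after stage $\nu$. Let $x$ be the limit sequence and $\beta=\lim\beta_\nu\in I$. Then $|x_i|\le2^{-\beta i}$ and $0\le\beta_{\nu+1}-\beta\le\delta/n_\nu$.

If $i\in(n_{\nu-1},n_\nu]$ is large and outside the planted window, then $(\beta_\nu-\beta)i=O(i\ln n_\nu/n_\nu)=O(\ln i)$. Hence

$$x_i=2^{-\beta_\nu i}\ge i^{-c}2^{-\beta i}.\tag{9}$$

In particular, the exponent of $x$ is $\beta$.

A planted window containing $i$ has length $O(\ln i)$, and the index just before it is not planted. So for any fixed $C$ there is an index satisfying (9) with $C\ln n\le q_n-i=O(\ln n)$. If $C$ is large enough, then $x_i^2\ge n^2\sigma_n^2$ for large $n$. This single term gives (1) for all $L\ge q_n-i$. Thus $\theta_n=O(\ln n)$, and the limit signal belongs to $\mathcal F$.

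Along $n=n_\nu$ we have $q_n=p_n+L_n+L_n^{2/3}+O(1)$, so Lemma 4.3 gives $\theta_n=o(\ln n)$. The law of the data at resolution $n_\nu$ is the one fixed at stage $\nu$. By the Borel–Cantelli lemma, almost surely, for large $\nu$,

$$\tilde q_n\le p_n+(a_++\epsilon)\ln n<q_n-a_-\ln n.\qquad∎$$

### 4.4 Proof of Theorem 4.2

Choose $\kappa'\in(\kappa,1)$, $v>B$ and $r\in(1,2]$ close to 1 with $\kappa'K_r<\ln2$. Put $\gamma=\beta/(1-\kappa')$ and $s_n=(1-\kappa)n/(2\beta)$. Start from $d_{j,k}=2^{-\gamma j}$, $n_0=0$ and $J_0=[0,1)$.

At stage $\nu$ we have a signal equal to $2^{-\gamma j}$ at all scales $j>n_{\nu-1}$, and a dyadic interval $J_{\nu-1}$. Every point is admissible for this signal, with exponent $\gamma$.

*Step 1: an interval without overshoot.* By hypothesis, almost surely every point belongs to one of the sets

$$F_N=\{t:\tilde q_n(t)\le s_n\text{ for all }n\ge N\}.$$

The non-dyadic points of the left half of $J_{\nu-1}$ form a Baire space, in which each $F_N$ is relatively closed. Hence some $F_N$ contains all the non-dyadic points of a dyadic subinterval. It then contains the whole subinterval, because each $\tilde q_n$ is a dyadic step function.

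There are countably many dyadic intervals. So for some deterministic dyadic interval $J$ in that left half, the event $\{J\subset F_N\text{ for some }N\}$ has positive probability. The noise is fresh, so Kolmogorov's zero–one law gives it probability one. Thus

$$P(A_n)\to0,\qquad\text{where }A_n=\Big\{\sup_J\tilde q_n>s_n\Big\}.$$

*Step 2: a plateau above a random point.* Put $p=\lceil n/(2\gamma)\rceil$, and let $L$ be the largest integer with $p+L+L^{2/3}\le n/(2\beta)$. Then $L/(p+L)\to\kappa'$. Take $n$ so large that $2^{-p}\le|J|$.

Plant $L$ independent $N(0,v)$ variables at scale $p$ above a uniform random point $\tau\in J$. The resulting law $Q_n$ has likelihood ratio $Z_L$, where

$$Z_l=\frac1{|J|}\int_J\prod_{i=p}^{p+l-1}\lambda(z_i(\tau))\,d\tau,\qquad Z_0=1.$$

Given the noise at coarser scales, $Z_l-Z_{l-1}$ is an average of $M_l=|J|2^{p+l-1}$ independent centred terms. Each term is $\lambda(z_{p+l-1,k})-1$ multiplied by the product of $\lambda$ over its $l-1$ ancestors in the window. Applying (8) conditionally gives

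$$\mathbb E|Z_l-Z_{l-1}|^r\le8\big(e^{lK_r}/M_l\big)^{r-1}.$$

Since $l/(p+l)\le\kappa'+o(1)$ for $l\le L$, there is $\delta>0$ such that $e^{lK_r}/M_l\le2|J|^{-1}e^{-\delta(p+l)}$ for large $n$. Summing the $L^r$ norms of the increments gives $\|Z_L-1\|_r\to0$. Consequently

$$Q_n(A_n)\le P(A_n)+\mathbb E|Z_L-1|\to0.$$

We can therefore choose a large $n=n_\nu$ with $p>2n_{\nu-1}$, a point $\tau\in J$, and a typical vector whose planting gives $P(A_n)\le2^{-\nu}$. Plant it, and let $J_\nu\subset J$ be the dyadic interval of length $2^{-n_\nu}$ containing $\tau$.

*Step 3: the limit signal.* The closure of $J_\nu$ lies in $J_{\nu-1}$, so these intervals have a common point $t$. Stages after $\nu$ change no coefficient at scales up to $n_\nu$.

By Lemma 4.3, the limit signal satisfies $|d_{j,k}|\le2^{-\beta j}$. With $q_n=n/(2\beta)+O(1)$, the same lemma gives $\theta_n=O(n^{2/3})$ at $t$ along $n=n_\nu$. In particular, some $i=q_n-o(n)$ has $x_i^2>B\sigma_n^2$, which shows that $\beta(t)=\beta$.

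By the Borel–Cantelli lemma, almost surely $\tilde q_{n_\nu}(t)\le s_{n_\nu}$ for all large $\nu$. ∎

## 5. COMPARISON ON A MODEL SIGNAL

We return to $x_i=2^{-\beta i}$, with $\beta>1/2$. By Example 2.1 and Theorem 3.1, $\hat q_n-q_n$ is almost surely bounded. The minimizer of $\mathscr L_n$ behaves differently.

**Proposition 5.1.** *For this sequence, with fresh or frozen noise, almost surely*

$$\limsup_n\frac{p^*-q_n}{\ln n}\ge a_*(1)=\frac2{1-\ln2}.$$

*Proof.* Take $0<a<a'<a_*(1)$ and $v>1$ with $a'K(v)<1$. Put $L=\lfloor a'\ln n\rfloor$ and $s=q_n+L$. Let $H_n$ be the event that $(z_i)_{q_n\le i<s}$ is $(1+v)$-typical.

If these variables had variance $1+v$, the probability of $H_n$ would tend to one. On $H_n$, the likelihood ratio $\prod\lambda(z_i)$ equals $e^{LK(v)+o(L)}$. Hence $P(H_n)=n^{-a'K(v)+o(1)}$.

Along $n=\lfloor j\ln^2j\rfloor$, the windows are eventually disjoint. The events $H_n$ are then independent, and their probabilities have infinite sum. So infinitely many of them occur.

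Put $Y_i=y_i/\sigma_n$, $M=n-s+1$ and $S=\sum_{i=s}^nY_i^2$. Standard Gaussian and chi-square tail bounds give, almost surely, $S/M\to1$ and eventually $\max_{i\le n}|z_i|\le3\sqrt{\ln n}$. In particular, $Y_i^2\to\infty$ uniformly over $i\le q_n-\sqrt{\ln n}$.

Let $n$ be large with $H_n$ occurring, and let $p\le q_n+a\ln n$. Put $l=s-p$ and $\Delta=\sum_{i=p}^{s-1}Y_i^2$. Then

$$\mathscr L_n(p)>\mathscr L_n(s)\iff\Delta>\frac SM\,l\Big(2+\frac lM\Big).\tag{10}$$

On $[q_n,s)$, the vectors $Y$ and $z$ differ by a vector of bounded norm. Therefore

$$\Delta\ge(1+v)l-O(L^{2/3})=(1+v-o(1))\,l,$$

uniformly in $p$. Since $v>1$, the right-hand inequality of (10) holds when $l\le\sqrt n$. When $l>\sqrt n$, it holds because $\Delta/l\to\infty$ uniformly, while $l/M$ stays bounded.

Since $s\le n-b\log n$, we conclude that $p^*>q_n+a\ln n$. ∎

We have $a_*(1)\ln n\approx4.52\log n$, so the upper bound in (2) cannot hold for every $a>1$ with these noises. More generally, by the discussion of (7), the two bounds in (2) are achieved for every $a>1$ by $\hat q_n+\log n$ when $a_*(B)\le2/\ln2$. Otherwise no estimator achieves them on $\mathcal F$.

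The assumptions of [5] force $B>1$, and hence $a_*(B)<a_*(1)$. The whole logarithmic allowance of Theorem 3.1 is thus smaller than the overshoot of $p^*$ alone. For $\beta=1$, which corresponds to Hölder exponent $1/2$, those assumptions force $B>2$. Then $a_*(B)<2.22$, whereas $a_*(1)>6.51$.

Some questions remain open. We have not treated the boundary case $a_++a_-=a_*(B)$, and Theorem 4.2 is proved only for fresh noise. All our results are asymptotic in the number of scales, and we make no claim about short signals.
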